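\documentclass{amsart}

\usepackage{amssymb, hyperref}
\usepackage[margin=3.2cm]{geometry}

\newtheorem{theorem}{Theorem}
\numberwithin{theorem}{section}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\T}{^\mathsf{T}}
\newcommand{\dd}{{\rm d}}
\newcommand{\DD}{{\rm D}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\far}{^{\rm far}}
\DeclareMathOperator{\diag}{diag}

\title[Exact Recovery of Paths with Random Vertices]{Exact Recovery of Paths with $c\,d^{k-1}$ Random Vertices \\ from the $k$th Signature Tensor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We recover long piecewise linear paths from a single signature tensor.
Fix $k \geq 3$, let $d$ be large, and consider a path in $\RR^d$ that starts at the origin and visits $m$ independent standard Gaussian points.
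If $4 \leq m \leq c_k d^{k-1}$ then, with high probability, a deterministic algorithm computes all vertices from the $k$th signature tensor, up to a global sign when $k$ is even.
It reaches any accuracy $\varepsilon$ in $d^{O(k)} \log(1/\varepsilon)$ operations on real numbers.
The bound on $m$ is optimal up to the constant $c_k>0$.
It lies far above the rank $d^{k/2}$ at which decomposing a random tensor is believed to become hard.
\end{abstract}

\maketitle

\section{Introduction}

Signature tensors turn a path in $\RR^d$ into arrays whose size does not depend on the length of the path. They go back to Chen \cite{Chen}, and they serve as features for sequential data \cite{CK}. The whole sequence of tensors determines the path up to translation and tree-like equivalence \cite{HL}, and there are inversion methods that use tensors of growing order \cite{CL, LX}. In high dimension, only a small fixed order $k$ is affordable. One then wants to know how long a path can be if it is to be computed from its $k$th signature.

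Pfeffer, Seigal and Sturmfels \cite{PSS} formulated this question in terms of tensor congruence. They showed that a piecewise linear path with $m \leq d$ linearly independent steps is determined, among paths with $m$ steps, by its third signature. They recovered such paths by numerical optimization. Schmitz \cite{Sch} found an exact algorithm for $m=d$ that takes $O(d^4)$ operations in expectation. However, the tensor has room for much more. The $k$th signature has about $d^k/k$ free parameters. Am\'endola, Friz and Sturmfels \cite[Conjecture 6.12]{AFS} conjectured that a generic path is identifiable whenever $md$ is below the number of parameters.

Tensor decomposition suggests that most of this range might be out of computational reach. A sum of $m$ random rank one tensors of order $k$ is identifiable up to $m$ of order $d^{k-1}$. Polynomial time algorithms stop near $d^{k/2}$, see \cite{MSS}, and lower bounds for low-degree polynomials indicate that they must \cite{Wein}. Recent work passes this threshold at a superpolynomial cost \cite{JMX}.

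We show that the two exponents agree for signatures of paths with independent Gaussian vertices. For every $k \geq 3$ and all large $d$, such a path with up to $c_k d^{k-1}$ steps is, with high probability, recovered in polynomial time from its $k$th signature. A global sign is lost when $k$ is even. The recovery is exact, in the sense that our iterates converge geometrically to the true vertices. No method can succeed for $m > d^{k-1}$. Note that the vertices are independent in our model, whereas the steps are independent in the experiments of \cite{PSS}. We also do not prove the conjecture of \cite{AFS}: our algorithm returns the path that was sampled, but we do not rule out other paths with the same signature.

The algorithm uses the fact that a signature reveals the endpoint of its path. Contracting the tensor with one vertex gives an estimate of the next, so the path can be followed from its end. A similar mechanism retrieves sequences of binary patterns from dense associative memories \cite{CZKP, MSM}. This first stage leaves a small constant error at every vertex. Most of our work goes into removing that error. We do so by repeatedly correcting the estimate with the residual tensor, an idea used in \cite{AGJ} for third order tensors of rank $o(d^{3/2})$. In our range the errors at different vertices could add up coherently and overwhelm the signal. We exclude this by controlling the derivative of each iterate with respect to the unknown Gaussian vertices.

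Section \ref{sec:setup} introduces our dictionary and states the main result, Theorem~\ref{thm:main}. In Section \ref{sec:local} we invert the linearized problem near one vertex. Section \ref{sec:track} uses this local inverse to follow the path. Section \ref{sec:gauss} bounds the norms of certain products of Gaussian matrices, with no logarithmic factors, and Section \ref{sec:dec} transfers these bounds to dependent matrices. Exact recovery is proved in Section \ref{sec:exact}. In Section \ref{sec:num} we bound the local condition number.

\section{The Hat Dictionary and its Moment Tensor}
\label{sec:setup}

Following \cite{PSS}, we describe paths as linear images of a dictionary $\psi = (\psi_1,\ldots,\psi_m)$. We take the {\em hat dictionary}. Here $\psi_j : [0,1] \to \RR$ equals $1$ at $j/m$, vanishes at the other points $0, 1/m, \ldots, 1$, and is linear in between. If $V$ is a $d \times m$ matrix with columns $v_1,\ldots,v_m$, then $\gamma = V\psi$ is the piecewise linear path with vertices $v_0 = 0, v_1, \ldots, v_m$. Its $k$th signature tensor is
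$$ \sigma^{(k)}(V) \,\,=\,\, \int_{0<t_1<\cdots<t_k<1} \dd\gamma(t_1) \otimes \cdots \otimes \dd\gamma(t_k) \,\,\in\,\, (\RR^d)^{\otimes k}. $$
For even $k$, the matrices $V$ and $-V$ give the same tensor. By an {\em operation} we mean an arithmetic operation, a comparison, or the extraction of a root, on real numbers.

\begin{theorem} \label{thm:main}
For every $k \geq 3$ there are constants $c_k, d_k > 0$ and a deterministic algorithm with the following property. Let $d \geq d_k$ and $4 \leq m \leq c_k d^{k-1}$, and let $V \in \RR^{d \times m}$ have independent $N(0,1)$ entries. With probability at least $1-\exp(-d^{1/30})$, the following holds for all $0<\varepsilon<\frac12$. On input $m$, $\varepsilon$ and $\sigma^{(k)}(V)$, the algorithm performs $d^{O(k)} \log(1/\varepsilon)$ operations and returns a matrix within Frobenius distance $\varepsilon$ of $V$, or of one of $\,\pm V$ if $k$ is even.
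\end{theorem}

The exponent $k-1$ cannot be improved, at any computational cost.

\begin{proposition}
If $m > d^{k-1}$ then no measurable function of $\sigma^{(k)}(V)$ equals $\pm V$ with positive probability.
\end{proposition}

\begin{proof}
Outside a null set, the polynomial map $\sigma^{(k)}$ has constant rank at most $d^k < md$. By the rank theorem and Fubini's theorem, a set of positive measure meets some fiber in infinitely many points.
\end{proof}

We use the signature only through two symmetrizations. Summing $\sigma^{(k)}(V)$ over all permutations of its $k$ modes gives $v_m^{\otimes k}$. This determines the endpoint $v_m$, up to sign if $k$ is even. Summing over all permutations of the first $k-1$ modes gives the {\em moment tensor}
\begin{equation} \label{eq:T}
T(V) \,=\, \int_0^1 \gamma^{\otimes (k-1)} \otimes \dd \gamma \,=\, \sum_{i=1}^m \tau(v_{i-1},v_i),
\end{equation}
where
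$$ \tau(a,b) \,=\, \int_0^1 \bigl((1-t)a+tb\bigr)^{\otimes (k-1)} \,\dd t \,\otimes\, (b-a) \,=\, -\tau(b,a). $$
Given $j$, let $T_j$ be the sum of the terms in \eqref{eq:T} with $|i-j| \leq 9$, and put $T_j\far = T - T_j$. Thus $T_j$ involves only vertices $v_i$ with $|i-j| \leq 10$, and $T_j\far$ involves none with $|i-j| \leq 8$.

We now fix conventions for the rest of the article. Columns of a matrix are denoted by the corresponding lower case letter. We write $|\cdot|$ for the Euclidean norm of a vector or tensor. For matrices, $\|\cdot\|$ is the operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $|\cdot|_\infty$ is the largest modulus of an entry. A linear map on matrices is measured in the operator norm induced by $\|\cdot\|_F$. The contraction of a tensor $R$ with vectors is written $R(a_1,\ldots,a_k)$, and a dot marks a mode that is left open. The map $\Pi$ sets to zero all entries of a tensor that have a repeated index.

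The algorithm works on two halves of the coordinates, so we denote the dimension by $n$. An $n \times m$ matrix is {\em standard} if its entries are independent $N(0,1/n)$. We assume
$$ 4 \,\leq\, m \,\leq\, \delta^2 n^{k-1}, $$
where $\delta \in (0,1)$ is a small constant, to be chosen in terms of $k$, and $n$ is large in terms of $k$ and $\delta$. The constants $c, C$ and those implied by $\lesssim$ and $O(\cdot)$ depend only on $k$. In particular, they do not depend on $\delta$.

For a random object $Y$, let $\|Y\|_p$ be the $L^p$ norm of $|Y|$, or of $\|Y\|$ if $Y$ is a matrix or a linear map. We set $p_0 = n^{1/10}$. Taking the maximum of $n^{O(1)}$ random variables costs only a constant factor in $L^{p_0}$. An event holds {\em with high probability} if it fails with probability $O(\exp(-n^{1/20}))$. By Markov's inequality, an $L^p$ bound with $p \geq n^{1/20}$ gives the same bound with high probability, up to a factor~$e$. For instance, if $V$ is standard then
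\begin{equation} \label{eq:eta}
\eta \,:=\, \max\bigl( |V\T V - I|_\infty,\, |V|_\infty \bigr) \qquad \hbox{satisfies} \qquad \|\eta\|_{p_0} \lesssim \sqrt{p_0/n}.
\end{equation}
Hence $\eta \leq n^{-1/4} \leq \delta$ with high probability.

\section{Local Identifiability}
\label{sec:local}

The piecewise linear core tensor has trivial stabilizer under congruence \cite[Theorem 6.2]{PSS}. We need an infinitesimal form of this fact, for the moment tensor, in which each vertex is determined from a bounded number of its neighbors.

Let $f = \sum_i f_i \psi_i$ be a scalar function. If $i$ and $i' = i \pm 1$ lie in $\{1,\ldots,m\}$ then
\begin{equation} \label{eq:edge}
\int_0^1 f\, \psi_i^{k-2} \,\dd \psi_{i'} \,\,=\,\, \pm \frac{(k-1) f_i + f_{i'}}{k(k-1)}.
\end{equation}
With $\alpha = \frac{(k-1)^2}{k-2}$ and $\alpha' = \frac{k-1}{k-2}$, it follows for $1 \leq j < m$ that
\begin{equation} \label{eq:dual}
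\alpha \int_0^1 f\, \psi_j^{k-2} \,\dd \psi_{j+1} \,+\, \alpha' \int_0^1 f\, \psi_{j+1}^{k-2} \,\dd \psi_{j} \,\,=\,\, f_j.
\end{equation}
Accordingly, for an $n \times m$ matrix $U$ we define the tensor
$$ \lambda_j(U) \,\,=\,\, \alpha\, u_j^{\otimes (k-2)} \otimes u_{j+1} \,+\, \alpha'\, u_{j+1}^{\otimes (k-2)} \otimes u_j. $$

\begin{example}[$k=3$] \rm
Here $\lambda_j(U) = 4 u_j \otimes u_{j+1} + 2 u_{j+1} \otimes u_j$. If the vertices are orthonormal, so that $\langle v_i, \gamma \rangle = \psi_i$, then $T = T(V)$ satisfies
$$ T(v_j,v_j,\,\cdot\,) \,=\, \tfrac13 (v_{j+1} - v_{j-1}) \qquad {\rm and} \qquad T(\,\cdot\,,\lambda_j(V)) \,=\, v_j. $$
The first identity predicts a new vertex from known ones. The second helps to correct a prediction.
\end{example}

\begin{lemma} \label{lem:local}
For $1 \leq j < m$ there are explicit coefficients $\beta^j_{l,i_1,\ldots,i_k} = O(1)$, with all indices within distance $8$ of $j$, such that the linear map
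$$ \Lambda_j(U)[R] \,\,=\,\, R(\,\cdot\,,\lambda_j(U)) \,+ \sum_{l,i_1,\ldots,i_k} \beta^j_{l,i_1,\ldots,i_k}\, R(u_{i_1},\ldots,u_{i_k})\, u_l $$
has the following property. If the columns $v_i$ with $|i-j| \leq 10$ are orthonormal, then
$$ \Lambda_j(V)\bigl[\, \DD T_j(V)[H]\, \bigr] \,=\, h_j \qquad \hbox{for all $H \in \RR^{n \times m}$ with $h_m = 0$.} $$
\end{lemma}

\begin{proof}
After enlarging the space and changing the other columns, we may assume that $v_i = e_i$ for all $i$. Each rank one term of $\DD T_j\far(V)[H]$ has a vector $e_i$ with $|i-j|>8$ among its last $k-1$ factors. It is therefore annihilated by $\Lambda_j(V)$, and we can work with $R = \DD T(V)[H]$.

Put $y_{li} = \langle e_l,h_i\rangle$, with $h_0 = h_m = h_{m+1} = 0$. Call $l$ {\em remote} from $i$ if $|l-i| \geq 2$ or $l>m$. Let $i$ and $i' = i \pm 1$ lie in $\{1,\ldots,m\}$. We differentiate the integral \eqref{eq:T}, discard products of functions with disjoint supports, and use \eqref{eq:edge}. This gives
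\begin{align}
k(k-1)\, R_{l\, i \cdots i\, i'} &\,=\, \pm \bigl( (k-1) y_{li} + y_{li'} \bigr) && \hbox{if $l$ is remote from $i$ and $i'$}, \label{eq:A} \\
k\, R_{i \cdots i\, l} &\,=\, y_{l,i+1} - y_{l,i-1} && \hbox{if $l$ is remote from $i$}, \label{eq:B} \\
k\, R_{i \cdots i\, i'} &\,=\, y_{i',i+1} - y_{i',i-1} \pm \bigl( (k-1) y_{ii} + y_{ii'} \bigr). \label{eq:C}
\end{align}
We solve these equations in four steps.

First, \eqref{eq:A} for the two orderings of a pair $i,i'$ determines $y_{li}$ and $y_{li'}$, because $(k-1)^2 \neq 1$. This yields all $y_{li}$ with $l$ remote from $i$, except $y_{31}$.
Second, \eqref{eq:B} with $l = i \pm 2$ yields $y_{i+1,i}$ and $y_{i-1,i}$ for $2 \leq i < m$.
Third, let $3 \leq i < m$. Equation \eqref{eq:C} for the pairs $(i,i+1)$ and $(i+1,i)$ now determines $(k-1)y_{ii} + y_{i+1,i+1}$ and $y_{ii} + (k-1) y_{i+1,i+1}$, and hence $y_{ii}$.
Finally, \eqref{eq:C} for $(i,i') = (3,2)$, $(2,3)$, $(1,2)$, $(2,1)$ gives in turn the remaining unknowns $y_{22}$, $y_{31}$, $y_{11}$, $y_{21}$.

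For $1 \leq l \leq m$ with $j-1 \leq l \leq j+2$, these steps express $y_{lj}$ as a linear combination, with bounded coefficients, of entries of $R$ whose indices are within distance $8$ of $j$. For all other $l$ we have $y_{lj} = R(e_l,\lambda_j(V))$, by \eqref{eq:A} and the choice of $\alpha,\alpha'$. Thus
$$ h_j \,\,=\,\, R(\,\cdot\,,\lambda_j(V)) \,+\, \sum_{l} \bigl( y_{lj} - R(e_l,\lambda_j(V)) \bigr)\, e_l, $$
where the sum runs over the at most four exceptional values of $l$. This has the required form.
\end{proof}

When the vertices are only nearly orthonormal, a Newton step based on $\Lambda_j$ leaves the {\em local error}
$$ \zeta_j(V,H) \,\,=\,\, h_j \,-\, \Lambda_j(V+H)\bigl[\, \Pi \bigl( T_j(V+H) - T_j(V) \bigr) \bigr]. $$
Here, and in derivatives with respect to $H$, we always restrict to $h_m = 0$.

\begin{lemma} \label{lem:zeta}
Let $\eta$ be as in \eqref{eq:eta} and $\rho = \max_{|i-j| \leq 10} |h_i|$. Up to a factor $C(1+\eta+\rho)^C$ on the right hand sides,
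$$ |\zeta_j| \,\leq\, (\eta+\rho)\rho, \qquad \|\partial_H \zeta_j\| \,\leq\, \eta+\rho, \qquad \|\partial_V \zeta_j\| \,\leq\, \rho. $$
The same bounds hold if $\,\Pi$ is omitted from the definition of $\zeta_j$.
\end{lemma}

\begin{proof}
The function $\zeta_j$ is a sum of $O(1)$ multilinear maps of bounded degree and bounded norm, evaluated at vectors $v_i, h_i$ with $|i-j| \leq 10$. Each term contains some $h_i$. This proves the third bound. For the other two, it suffices to show that the part linear in $H$ has norm $O(\eta)$ when $\eta$ is small.

In a rank one term of $\DD T_j(V)[H]$, any two modes include a factor $v_i$. The entries on which these two indices agree therefore have total norm $O(|V|_\infty\, \rho)$. So omitting $\Pi$ changes the linear part by $O(\eta)$. Gram--Schmidt orthonormalization of the at most $21$ vectors $v_i$ changes it by a further $O(\eta)$. After that it is zero, by Lemma \ref{lem:local}.
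\end{proof}

\section{Tracking the Path}
\label{sec:track}

Let $V$ be standard. Our estimates of the vertices depend on all of $V$, so we need bounds on $T_j\far$ that are uniform in the test vectors. The {\em injective norm} of a tensor is the maximum of its contraction with unit vectors in all modes.

\begin{lemma} \label{lem:inj}
With high probability, the following holds for all $1 \leq j \leq m$. The tensor $T_j\far(V)$ has injective norm $O(1)$. Its contraction in any one mode with a vertex $v_l$, where $|l-j| \leq 8$, has injective norm $O(\delta)$.
\end{lemma}

\begin{proof}
Put $\mu = n^{-1/4}$. We prove the bounds on the event $\eta \leq \mu$. There the first edge $\tau(0,v_1) = v_1^{\otimes k}/k$, if it occurs in $T_j\far$, satisfies both claims. We split the other edges of $T_j\far$ by the parity of $i$. The edges in one class are independent of each other and of $v_l$.

For the second claim, condition on $v_l$ with $|v_l| \leq 2$. Fix $a_1,\ldots,a_k$, of which one is $v_l$ and the others are unit vectors. Put $\xi_i(a) = |\langle a,v_{i-1}\rangle| + |\langle a,v_i\rangle|$ and
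$$ Y_i \,=\, \tau(v_{i-1},v_i)(a_1,\ldots,a_k) \cdot \mathbf{1}\bigl\{ |v_{i-1}| \leq 2,\ |v_i| \leq 2,\ \xi_i(v_l) \leq 2\mu \bigr\}. $$
The indicator is $1$ when $\eta \leq \mu$. Exchanging $v_{i-1}$ and $v_i$ shows that $Y_i$ is symmetric. We have $|Y_i| \leq \prod_s \xi_i(a_s)$, so $\EE Y_i^4 \lesssim n^{-2k}$. Since $k \geq 3$, we also have $|Y_i| \lesssim \mu\, \xi_i(a)\xi_i(a')$ for two of the unit vectors $a,a'$. Hence $\EE e^{2\lambda|Y_i|} \lesssim 1$ for $0 < \lambda \leq cn/\mu$. By Cauchy--Schwarz,
$$ \EE e^{\lambda Y_i} \,\leq\, 1 + \lambda^2\, \EE \bigl[ Y_i^2 e^{\lambda |Y_i|} \bigr] \,\leq\, 1 + C\lambda^2 n^{-k}. $$
The sum of the $Y_i$ in one class therefore exceeds $t$ in modulus with probability at most $2\exp(-\lambda t + C\delta^2\lambda^2/n)$. For $\lambda = n/\delta$ and $t = C'\delta$ this is $2\exp(-(C'-C)n)$.

The injective norm is at most twice the maximum modulus over $\frac{1}{2k}$-nets of the unit spheres, and these nets have $e^{O(n)}$ points. A union bound with a large constant $C'$ proves the second claim. For the first claim we use $k$ unit vectors, drop the condition on $\xi_i(v_l)$, replace $\mu$ by $1$, and take $\lambda = cn$ and $t = C'$.
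\end{proof}

Suppose we contract $T_j\far(V)$ in $k-1$ modes with vectors $u_l$ that satisfy $|l-j| \leq 8$ and $|u_l - v_l| \leq \rho \leq 1$. Expand each $u_l$ as $v_l + (u_l - v_l)$. By Lemma \ref{lem:inj}, the resulting vector has norm
\begin{equation} \label{eq:farsmall}
O(\delta + \rho^{k-1}) \,=\, O(\delta + \rho^2).
\end{equation}

\begin{proposition} \label{prop:track}
Let $\delta$ be sufficiently small. From $T(V)$ and $v_m$ one can compute, in $O(mn^k)$ operations, vectors $\hat v_1,\ldots,\hat v_m$ that satisfy $\max_j |\hat v_j - v_j| \lesssim \delta$ with high probability.
\end{proposition}

\begin{proof}
Write $T = T(V)$ and set $\hat v_m = v_m$. For $j = m-1, \ldots, 1$ we proceed as follows. Put $u_i = \hat v_i$ for $j<i \leq m$, and $u_{m+1} = v_m$. Predict at most eleven further vertices by
$$ u_{i-1} \,=\, u_{i+1} - k\, T(u_i,\ldots,u_i,\,\cdot\,) \qquad \hbox{for } i = j+1,\, j,\, \ldots,\, \max(2,j-9). $$
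Then correct the first prediction, and discard the others:
$$ \hat v_j \,=\, u_j - \Lambda_j(U)\bigl[\, T_j(U) - T\, \bigr]. $$

We work on the event of Lemma \ref{lem:inj}, with $\eta \leq \delta$. If we set $v_{m+1} = v_m$, then $k \int \psi_i^{k-1} \dd\gamma = v_{i+1} - v_{i-1}$ for all $i$. Hence $k\,T_i(V)(v_i,\ldots,v_i,\cdot) = v_{i+1} - v_{i-1} + O(\eta)$. Together with \eqref{eq:farsmall}, this shows that a prediction from two vectors with errors at most $\rho \leq 1$ has error $O(\rho+\delta)$.

Suppose that $|\hat v_i - v_i| \leq A\delta$ for all $i>j$. If $\delta$ is small in terms of $A$, then all the $u_i$ have error at most $\rho = C(A+1)\delta \leq 1$. Now $\hat v_j - v_j$ is the sum of $\Lambda_j(U)[T_j\far(V)]$ and the local error without $\Pi$. By Lemma \ref{lem:zeta} and \eqref{eq:farsmall}, its norm is at most $C_1(\delta + \rho^2)$, where $C_1$ does not depend on $A$. We take $A = 2C_1$, and $\delta$ so small that $\rho^2 \leq \delta$. The claim follows by descending induction on $j$.
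\end{proof}

\section{Norms of Gaussian Products}
\label{sec:gauss}

We write $\circ$ for the entrywise product of matrices. The Khatri--Rao product $A \odot B$ has columns $a_i \otimes b_i$. Let $\Omega$ be the $m \times m$ matrix with $\Omega_{ij} = 1$ if $|i-j| \geq 10$ and $\Omega_{ij} = 0$ otherwise. Since $\Omega \circ M$ arises from $M$ by removing $19$ diagonals, we have $\|\Omega \circ M\| \leq 20 \|M\|$.

For $n \times m$ matrices $A,B$ and an $m \times m$ matrix $N$, we define two linear maps on $\RR^{n \times m}$:
$$ \cX(A,B;N) : \Delta \mapsto A \bigl( (\Delta\T B) \circ N \bigr) \qquad {\rm and} \qquad \cY(A,B;N) : \Delta \mapsto A \bigl( (B\T \Delta) \circ N \bigr). $$
They appear when we differentiate the contribution of distant edges.

We use three known inequalities. Chevet's inequality and Gaussian concentration \cite{Ver} give, for standard $G$ and fixed $B$,
\begin{equation} \label{eq:chevet}
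\|GB\|_{p_0} \,\lesssim\, \|B\| + \|B\|_F/\sqrt{n}.
\end{equation}
The noncommutative Khintchine inequality \cite[Section 9.8]{Pis2} gives, for fixed matrices $K_a$ of size $n^{O(1)}$ and independent random signs or $N(0,1)$ variables $\epsilon_a$,
\begin{equation} \label{eq:nck}
\Bigl\| \sum_a \epsilon_a K_a \Bigr\|_{p_0} \,\lesssim\, \sqrt{p_0}\, \max \Bigl( \Bigl\| \sum_a K_a K_a\T \Bigr\|, \Bigl\| \sum_a K_a\T K_a \Bigr\| \Bigr)^{1/2}.
\end{equation}
Schur's inequality states that $\|A \circ B\| \leq |A|_\infty \|B\|$ if $A$ is positive semidefinite.

In this section $G_1,G_1',\ldots,G_k,G_k'$ are independent standard matrices, with columns $g_{si}$ and $g'_{sj}$, and $\Gamma_s = G_s\T G_s'$.

\begin{lemma} \label{lem:fixed}
Let $N$ be a fixed $m \times m$ matrix. Then $\|N \circ \Gamma_s\|_{p_0} \lesssim \delta \|N\|$, and
$$ \|\cX(G_1,G_2';N)\|_{p_0} + \|\cY(G_1,G_2;N)\|_{p_0} \,\lesssim\, |N|_\infty + \delta\|N\|. $$
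\end{lemma}

\begin{proof}
Assume $\|N\|=1$. We have $N \circ \Gamma_s = \sum_{a=1}^n D_a N D_a'$, where the diagonal matrices $D_a, D_a'$ carry the $a$th rows of $G_s, G_s'$. The summands are independent and symmetric, with $L^{p_0}$ norm $O(p_0/n)$. By \eqref{eq:nck}, the sum has $L^{p_0}$ norm $O(p_0^{3/2} n^{-1/2})$, which is $O(\delta)$.

Let $N_j$ be the $j$th column of $N$. The map $\cY$ acts on the $j$th column of $\Delta$ by $G_1 \diag(N_j) G_2\T$. We apply \eqref{eq:chevet} to $G_1$, noting that $\diag(N_j) G_2\T$ has rank at most $n$, and then to $G_2$. For every fixed $N$ this gives
\begin{equation} \label{eq:Ybound}
\|\cY(G_1,G_2;N)\|_{p_0} \,\lesssim\, |N|_\infty + \max_j |N_j|/\sqrt{n},
\end{equation}
which implies the claim for $\cY$.

For $\cX$, put $\mu = n^{-1/4}$ and write $N = N' + N''$, where $N'$ contains the entries of modulus greater than $\mu$. The rows and columns of $N'$ have $\ell^1$ norm at most $1/\mu$. Hence $\|N'\| \leq 1/\mu$ and $\|N''\| \leq 2/\mu$. By Cauchy--Schwarz,
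$$ \bigl\langle \Theta,\, \cX(G_1,G_2';N')[\Delta] \bigr\rangle^2 \,\leq\, \sum_{i,j} |N'_{ij}| \langle \Delta_i, g'_{2j}\rangle^2 \,\cdot\, \sum_{i,j} |N'_{ij}| \langle g_{1i}, \Theta_j\rangle^2 . $$
The first sum is at most $\|\Delta\|_F^2 \max_i \|G_2' \diag(|N'_{ij}|^{1/2})_j\|^2$, and the second is bounded likewise. By \eqref{eq:chevet}, the contribution of $N'$ is $O(|N|_\infty + 1/(\mu n))$.

For $N''$ we condition on $G_1$ and put $K_j = G_1 \diag(N''_j)$. Our map is linear in $G_2'$. The coefficient of the entry $(a,j)$ of $G_2'$ is the map $\Delta \mapsto K_j \Delta\T e_a e_j\T$. Since these entries have variance $1/n$, the two norms on the right of \eqref{eq:nck} are
$$ \max_j \|K_j\|^2 \qquad {\rm and} \qquad \tfrac1n \bigl\| (G_1\T G_1) \circ (N'' (N'')\T) \bigr\|. $$
By \eqref{eq:chevet} and Schur's inequality, their square roots are $O(\mu + n^{-1/2})$ and $O(\mu^{-1} n^{-1/2})$ in $L^{p_0}$. So the contribution of $N''$ is $O(\sqrt{p_0}\, n^{-1/4})$, which is $O(\delta)$.
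\end{proof}

The next lemma is where we cannot afford the factor $\sqrt{p_0}$ in \eqref{eq:nck}. Its first bound is known: Ambainis, Harrow and Hastings \cite{AHH} found the sharp constant, for complex vectors, by the moment method. We compare moments with those of a Kronecker product, which also handles the map $\cX$.

\begin{lemma} \label{lem:kron}
We have $\|G_2 \odot \cdots \odot G_k\|_{p_0} \lesssim 1$ and $\|\Omega \circ \Gamma_2 \circ \cdots \circ \Gamma_k\|_{p_0} \lesssim \delta$. Moreover, for $N = \Omega \circ \Gamma_3 \circ \cdots \circ \Gamma_k$,
$$ \|\cX(G_1,G_2';N)\|_{p_0} + \|\cY(G_1,G_2;N)\|_{p_0} \,\lesssim\, \delta. $$
\end{lemma}

\begin{proof}
Let $Y$ be one of the first three objects, written as a matrix. For $\cX$, the entry in row $(a,j)$ and column $(b,i)$ is
$$ \Omega_{ij}\; g_{1i}(a)\; g'_{2j}(b)\, \prod_{s=3}^k \langle g_{si}, g'_{sj} \rangle. $$
In each case the index $i$ is shared by $k-1$ Gaussian matrices, one of which is $G_k$. The index $j$, when present, is shared by $k-1$ others, one of which is $G_k'$.

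Put $n_k = \lceil \delta^2 n \rceil$ and $n_s = n$ for $s<k$. Let $\tilde G_s, \tilde G_s'$ be independent $n \times n_s$ matrices with independent $N(0,1/n)$ entries. We define $\tilde Y$ by replacing $\Omega_{ij}$ with $1$, the index $i$ with a $(k-1)$-tuple $(i_s)$ where $i_s \leq n_s$, and $g_{si}$ with $\tilde g_{s i_s}$. We do the same for $j$. Up to the order of rows and columns, the three matrices $\tilde Y$ are the Kronecker products
\begin{equation} \label{eq:kron}
\bigotimes_{s=2}^k \tilde G_s, \qquad \bigotimes_{s=2}^k \tilde G_s\T \tilde G_s', \qquad \tilde G_1 \otimes (\tilde G_2')\T \otimes \bigotimes_{s=3}^k (\tilde G_s')\T \tilde G_s .
\end{equation}

We claim that $\EE\, {\rm tr} (YY\T)^q \leq \EE\, {\rm tr} (\tilde Y \tilde Y\T)^q$ for all positive integers $q$. Expand both sides by Wick's formula, and fix a pairing of the factors from each Gaussian matrix. The sum over the coordinate indices in $\{1,\ldots,n\}$ gives the same nonnegative number on both sides. It remains to count the compatible values of the $q$ indices of type $i$, and of those of type $j$. The pairing for $G_s$ forces equalities among the indices of type $i$, leaving $r_s$ of them free. All pairings together leave $r \leq \min_s r_s$ free. So the count is at most $m^r$ for $Y$, and it equals $\prod_s n_s^{r_s}$ for $\tilde Y$. The latter is at least $m^r$, because the product of these $k-1$ numbers $n_s$ is at least $\delta^2 n^{k-1} \geq m$. The same holds for $j$, and the claim follows.

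Take $q = \lceil p_0 \rceil$. As $\tilde Y$ has at most $n^k$ rows, we get $\|Y\|_{p_0} \leq n^{k/(2q)} \|\tilde Y\|_{2q} \lesssim \|\tilde Y\|_{2q}$. The factors in each product \eqref{eq:kron} are independent and have $L^{2q}$ norm $O(1)$. Given $\tilde G_k'$, the restriction of $\tilde G_k\T$ to the range of $\tilde G_k'$ is an $n_k \times n_k$ matrix with independent $N(0,1/n)$ entries. Hence $\|\tilde G_k\T \tilde G_k'\|_{2q} \lesssim \sqrt{n_k/n} \lesssim \delta$. This proves the first three bounds.

For $\cY$ we use \eqref{eq:Ybound}, conditionally on $N$. If $x \in \RR^m$ is fixed and $z$ is a column of $\Gamma_s$, then Gaussian concentration gives, in $L^{p_0}$,
$$ |x \circ z|_\infty \lesssim \sqrt{p_0/n}\, |x|_\infty \qquad {\rm and} \qquad |x \circ z| \lesssim |x|/\sqrt{n} + \sqrt{p_0/n}\, |x|_\infty. $$
We apply this $k-2$ times, starting from a column of $\Omega$. We obtain $|N|_\infty \lesssim \sqrt{p_0/n}$ and $|N_j| \lesssim \sqrt{m/n^{k-2}} + 1 \lesssim \delta \sqrt{n}$ in $L^{p_0}$, as required.
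\end{proof}

\section{Decoupling}
\label{sec:dec}

Our iterates are polynomial functions of one standard matrix $V$. For a polynomial map $A : \RR^{n \times m} \to \RR^{n \times m}$ we put
$$ L_p(A) \,=\, \| \DD A(V) \|_p , $$
and we identify $A$ with the random matrix $A(V)$. Let $G$ be an independent copy of $V$. Pisier's inequality \cite[Theorem 2.2]{Pis} states that a polynomial map $f$ with values in a finite-dimensional normed space satisfies
$$ \| f(V) - \EE f(V) \|_p \,\leq\, \tfrac{\pi}{2}\, \| \DD f(V)[G] \|_p \qquad \hbox{for } p \geq 1. $$
Iterating such inequalities is a known method for bounding moments; see \cite{AW}. We iterate over the factors of a product, so that only first derivatives appear.

\begin{lemma} \label{lem:dec}
Let $Y$ be an $r$-linear map from $n \times m$ matrices to a finite-dimensional normed space, where $r \leq 2k$, and let $A_1,\ldots,A_r$ be polynomial maps. For $S \subseteq \{1,\ldots,r\}$, let $Y_S$ be obtained from $Y(A_1,\ldots,A_r)$ by replacing the $A_s$ with $s \in S$ by new independent standard matrices. Then, for $p \geq 1$ and $q = 4^k p$,
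$$ \| Y_\emptyset - \EE Y_\emptyset \|_p \,\,\lesssim\,\, \sum_{S \neq \emptyset} \,\| \EE_V Y_S \|_q \prod_{s \in S} L_q(A_s), $$
where $\EE_V$ is the expectation over $V$ alone.
\end{lemma}

\begin{proof}
Apply Pisier's inequality to $Y_S$ as a function of $V$. The derivative is a sum over $s \notin S$ of terms in which $A_s$ is replaced by $\DD A_s(V)[G]$. If $K$ is a linear map with $\|K\| \leq 1$, then $G$ has the law of $K[G]$ plus an independent centered Gaussian matrix. By Jensen's inequality, conditionally on everything but $G$, the $p$th moment of our term can only grow when $\DD A_s(V)[G]$ is replaced by $\|\DD A_s(V)\|\, G$. H\"older's inequality now gives
$$ \| Y_S - \EE_V Y_S \|_p \,\leq\, \tfrac{\pi}{2} \sum_{s \notin S} L_{2p}(A_s)\, \| Y_{S \cup \{s\}} \|_{2p}. $$
We apply this at most $r$ times, starting with $S = \emptyset$.
\end{proof}

A symmetry makes most of the terms $\EE_V Y_S$ vanish. We call a polynomial map $A$ {\em equivariant} if $A(\Sigma V) = \Sigma A(V)$ for all diagonal sign matrices $\Sigma$. A {\em coloring} assigns one of $k$ colors to each of the $n$ coordinates. Let $P_s$ be the projection onto the coordinates of color $s$. We say that $A$ {\em has color $s$} if it is equivariant and $A = P_s A$. Colorings enter through a standard identity from decoupling theory \cite{PG}:
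\begin{equation} \label{eq:color}
\Pi \,\,=\,\, k^k \cdot \bigl( \hbox{average of } P_1 \otimes \cdots \otimes P_k \hbox{ over all colorings} \bigr).
\end{equation}

\begin{proposition} \label{prop:cross}
Fix a coloring, and let $A_s$ and $B_s$ have color $s$, for $s=1,\ldots,k$. Let $2 \leq p \leq 4^{-k} p_0$ and write $L = L_{4^k p}$. Put
$$ N \,=\, \Omega \circ (A_2\T B_2) \circ \cdots \circ (A_k\T B_k), $$
and let $N^{(s)}$ be the same product without the factor of color $s \geq 2$. Then:
\begin{itemize}
\item[(a)] $\|A_2 \odot \cdots \odot A_k\|_p \lesssim \prod_{s \geq 2} L(A_s)$. For a fixed $x \in \RR^m$ and a nonempty set $J$ of colors,
$$ \Bigl\| \sum_i x_i \bigotimes_{s \in J} a_{si} \Bigr\|_2 \,\lesssim\, |x| \prod_{s \in J} L(A_s). $$
\item[(b)] $\|N - \EE N\|_p \lesssim \delta \prod_{s \geq 2} L(A_s) L(B_s)$.
\item[(c)] Both $\|\cX(A_1,B_s;N^{(s)})\|_p$ and $\|\cY(A_1,B_s;N^{(s)})\|_p$ are
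$$ \lesssim\,\, L(A_1) L(B_s) \Bigl( |\EE N^{(s)}|_\infty + \delta \prod_{t \neq 1,s} L(A_t) L(B_t) \Bigr). $$
\end{itemize}
\end{proposition}

\begin{proof}
We apply Lemma \ref{lem:dec}. Changing the signs of the rows of color $s$ preserves the law of $V$. It negates the factors of color $s$ and fixes the others. Hence $\EE_V Y_S = 0$ whenever exactly one factor of some color has not been replaced.

In (a) each color occurs at most once, so only the term with all factors replaced survives. The first bound follows from Lemma \ref{lem:kron}. For the second, $\sum_i x_i \bigotimes_{s \in J} g_{si}$ has $L^2$ norm $|x|$, and its moments of bounded order are comparable by Gaussian hypercontractivity.

For a nonempty set $J$ of colors, let $M_J$ be the expectation of the entrywise product of the $A_t\T B_t$ with $t \in J$. Then
\begin{equation} \label{eq:mean}
x\T M_J\, y \,\,=\,\, \EE\, \Bigl\langle \sum_i x_i \bigotimes_{t \in J} a_{ti},\ \sum_j y_j \bigotimes_{t \in J} b_{tj} \Bigr\rangle,
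\end{equation}
so (a) gives $\|M_J\| \lesssim \prod_{t \in J} L(A_t) L(B_t)$.

Consider a surviving term in (b) or (c). In (c), the two outer factors $A_1,B_s$ have been replaced. In the entrywise product, both factors of each color in some set $J$ remain, and all others have been replaced. So that product has become $\Omega \circ M_J$ times the $\Gamma_t$ of the replaced colors. If $J$ is empty, we use Lemma \ref{lem:kron}. If $J$ is nonempty and some $\Gamma_t$ is present, then repeated use of Lemma \ref{lem:fixed} bounds the entrywise product, and then the maps $\cX$ and $\cY$, by $O(\delta \|M_J\|)$. The case where no $\Gamma_t$ is present does not occur in (b), because $S \neq \emptyset$. In (c) the entrywise product is then $\EE N^{(s)}$, and Lemma \ref{lem:fixed} gives $O(|\EE N^{(s)}|_\infty + \delta \|M_J\|)$.
\end{proof}

\section{Exact Recovery}
\label{sec:exact}

Let $V$ be standard. We define an iteration $U \mapsto U^+$ on matrices with last column $v_m$ by
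\begin{equation} \label{eq:iter}
u_j^+ \,=\, u_j - \Lambda_j(U)\bigl[\, \Pi \bigl( T(U) - T(V) \bigr) \bigr] \quad \hbox{for } j<m, \qquad u_m^+ = v_m.
\end{equation}
One step takes $O(mn^k)$ operations, and $V$ is a fixed point. We first show that it attracts a small neighborhood.

\begin{lemma} \label{lem:linear}
With high probability, the derivative of \eqref{eq:iter} at $U=V$ has norm $O(\delta)$. If $\delta$ is sufficiently small then, with high probability, $\|U^+ - V\|_F \leq \frac12 \|U-V\|_F$ for all $U$ with $u_m = v_m$ and $\|U-V\|_F \leq \sqrt{m}\, n^{-2k}$.
\end{lemma}

\begin{proof}
The derivative sends $H$ to the matrix with columns $h_j - \Lambda_j(V)[\Pi\, \DD T(V)[H]]$. We split $T = T_j + T_j\far$. The part with $h_j$ and $T_j$ has norm $O(\eta)$ by Lemma \ref{lem:zeta}, since each of its columns depends on at most $21$ neighboring columns of $H$.

By a {\em shift} of a matrix $A$ we mean the matrix with columns $a_{i+r}$, for a fixed $|r| \leq 8$, padded with zeros. Contract $\Pi\, \DD T_j\far(V)[H]$ in its last $k-1$ modes with the $j$th columns of given shifts of $V$. We expand $\tau$ into rank one terms and use \eqref{eq:color}. As $j$ varies, the resulting matrix is an average over colorings of bounded linear combinations of $O(1)$ matrices $A_1 N$, in the notation of Proposition \ref{prop:cross}. Up to the projections $P_s$, one $A_s$ is a shift of $H$, and all other factors are shifts of $V$. If $s \geq 2$ then $A_1 N = \cX(A_1,B_s;N^{(s)})[A_s]$.

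On the support of $\Omega$, each inner product between two shifts of $V$ involves distinct vertices. Also, rows of different colors are independent. Hence $\EE N = 0$ if $s=1$, and $\EE N^{(s)} = 0$ if $s \geq 2$. By Proposition \ref{prop:cross}, the linear map $H \mapsto A_1 N$ has norm $O(\delta)$ in $L^p$, for $p = 4^{-k} p_0$. The remaining operations in $\Lambda_j(V)$ act on single columns and have norm $O(1+\eta)$. This proves the first claim.

If $\eta \leq 1$ and $\|H\|_F \leq 1$, then the terms of higher order in $H = U-V$ contribute $O(m\|H\|_F^2)$ to each column of $U^+ - V$. In the stated neighborhood we get $\|U^+ - V\|_F \lesssim (\delta + m^2 n^{-2k}) \|H\|_F$, and $m^2 n^{-2k} \leq n^{-2}$.
\end{proof}

To reach this neighborhood, we regard $U$ as an equivariant polynomial map of $V$ with $u_m = v_m$. Then $U^+$ is again such a map. We measure the error $H = U-V$ in three ways. The first two are
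$$ b_p \,=\, \bigl\| \max_j |h_j| \bigr\|_p \qquad {\rm and} \qquad \ell_p \,=\, L_p(H). $$
The third records how coherently the errors at different vertices can add up:
$$ \kappa \,\,=\,\, \sup\, \Bigl\| \sum_i x_i\, P_2 a_{2i} \otimes \cdots \otimes P_k a_{ki} \Bigr\|_2 . $$
The supremum runs over fixed unit vectors $x \in \RR^m$, over colorings, and over lists $A_2,\ldots,A_k$ in which one matrix is a shift of $H$ and the others are shifts of $V$ or $U$. In the next two results, constants may also depend on a number $L_0 \geq 1$. We shall later choose $L_0$ in terms of $k$.

\begin{proposition} \label{prop:step}
There is a constant $K \geq 2$ with the following property. Let $n^{1/20} \leq p \leq p_0$, and suppose that $b = b_p$, $\ell = \ell_p$ and $\kappa$ are at most $L_0$. Then the corresponding quantities for $U^+$, with exponent $p/K$, satisfy
$$ b^+ \lesssim (\delta+b)(b+\ell), \qquad \ell^+ \lesssim \delta\ell + b + \kappa, \qquad \kappa^+ \lesssim \delta\ell + b + \kappa(\kappa+\ell). $$
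\end{proposition}

If we ignore quadratic terms and multiples of $\delta$, these inequalities are strictly triangular in $b,\kappa,\ell$. This will force all three quantities to decay.

\begin{proof}
Bounds on random quantities are meant in $L^q$ for some $q \geq p/K$. Each use of H\"older's inequality or Proposition \ref{prop:cross} divides the exponent by a constant, and we make boundedly many uses. We omit the exponent from $L(\cdot)$. Note that $L(U)$ and $\max_j |u_j|$ are $O(1)$.

\smallskip
{\em Step 1: the new error.} For $j<m$ we have
$$ h_j^+ \,=\, \zeta_j(V,H) - \Lambda_j(U)\bigl[\, \Pi \bigl( T_j\far(U) - T_j\far(V) \bigr) \bigr]. $$
We expand $\tau$ into rank one terms. We write each difference of rank one terms as a sum of $k$ terms of the shape $v \otimes \cdots \otimes v \otimes h \otimes u \otimes \cdots \otimes u$, and we insert \eqref{eq:color}. Let $\zeta$ be the matrix with columns $\zeta_1,\ldots,\zeta_{m-1},0$. Then $H^+ - \zeta$ is an average over colorings of sums of $O(1)$ matrices of the two forms
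\begin{equation} \label{eq:forms}
F \diag(\beta) \qquad {\rm and} \qquad U' \diag(y), \quad \hbox{where } y_j = \beta_j \langle u''_j, f_j \rangle.
\end{equation}
Here $\beta$ is a fixed vector with bounded entries, $U'$ and $U''$ are shifts of $U$, and $F = A_1 N$ in the notation of Proposition \ref{prop:cross}. Up to the projections $P_s$, each $B_s$ is a shift of $U$, exactly one $A_s$ is a shift of $H$, and the other $A_s$ are shifts of $V$ or $U$. The factor $A_1$ is a shift of $H$ or of $V$.

\smallskip
{\em Step 2: expectations.} We claim that
\begin{equation} \label{eq:means}
|\EE N^{(s)}|_\infty \lesssim b \qquad {\rm and} \qquad \|\EE N\| \lesssim \kappa.
\end{equation}
Telescoping with $U = V+H$ writes each of these entrywise products as a sum of terms that have one factor $H$, plus at most one term that involves only $V$. The latter has expectation zero, as in the proof of Lemma \ref{lem:linear}. The entries of the other terms have expectation $O(b)$, by H\"older's inequality. For the second bound we apply Cauchy--Schwarz to \eqref{eq:mean}. The side containing $H$ is bounded by $\kappa$, and the other side by Proposition \ref{prop:cross}(a).

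\smallskip
{\em Step 3: the matrix $F$.} Choose $s \geq 2$ such that the shift of $H$ is $A_1$ or $A_s$. We have $F = \cY(A_1,A_s;N^{(s)})[B_s]$, and $\cY$ acts on each column separately. By Proposition \ref{prop:cross}(c) and \eqref{eq:means},
\begin{equation} \label{eq:Fcol}
\max_j |f_j| \,\lesssim\, (\delta+b)\,\ell.
\end{equation}
Next we show that there is a {\em fixed} $m \times m$ matrix $M$ such that
\begin{equation} \label{eq:Fsplit}
F = P_1 V M + E, \qquad \|M\| \lesssim \kappa, \qquad L(E) \lesssim \delta\ell + b + \kappa\ell.
\end{equation}
Let a dot denote the derivative with respect to $V$ in some direction. Then
$$ \dot F \,\,=\,\, \dot A_1 N \,+\, \sum_{s=2}^k \Bigl( \cX(A_1,B_s;N^{(s)})[\dot A_s] + \cY(A_1,A_s;N^{(s)})[\dot B_s] \Bigr). $$
Each term of the sum contains $H$ once. As a linear function of the direction, it has norm $O(\delta\ell + b)$, by Proposition \ref{prop:cross}(c) and \eqref{eq:means}. It remains to treat $\dot A_1 N$. If $A_1$ is a shift of $H$, we take $M=0$. Here $\|N\| \lesssim \delta+\kappa$ by Proposition \ref{prop:cross}(b) and \eqref{eq:means}, so this term has norm $O((\delta+\kappa)\ell)$. If $A_1$ is a shift of $V$, then $A_1\, \EE N$ has the form $P_1 V M$ with $\|M\| \lesssim \kappa$. What is left is $\dot A_1 (N - \EE N)$. It has norm $O(\delta\ell)$ by Proposition \ref{prop:cross}(b), since $N$ now contains $H$. This proves \eqref{eq:Fsplit}.

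The map $E$ has color $1$. By Proposition \ref{prop:cross}(a) with $J = \{1\}$, its columns have $L^2$ norm $O(L(E))$. With \eqref{eq:Fcol}, we conclude that
\begin{equation} \label{eq:Mcol}
\hbox{each column of } P_1 V M \hbox{ has $L^2$ norm } O(\delta\ell + b + \kappa\ell).
\end{equation}

\smallskip
{\em Step 4: the bounds on $b^+$ and $\ell^+$.} Lemma \ref{lem:zeta}, the bound \eqref{eq:eta} and the chain rule give
$$ \max_j |\zeta_j| \lesssim (\delta+b)\,b \qquad {\rm and} \qquad L(\zeta) \lesssim b + (\delta+b)\ell \lesssim \delta\ell + b. $$
By \eqref{eq:Fcol}, both $|y|_\infty$ and the largest column norms of the matrices \eqref{eq:forms} are $O((\delta+b)\ell)$. By \eqref{eq:Fcol}, \eqref{eq:Fsplit} and the product rule, the derivatives of these matrices have norm $O(\delta\ell + b + \kappa)$. This proves the first two inequalities.

\smallskip
{\em Step 5: the bound on $\kappa^+$.} Fix a vector $x$, a new coloring, and a list as in the definition of $\kappa^+$. Expand each factor $U^+$ as $V + H^+$. By Proposition \ref{prop:cross}(a), the terms with two or more factors $H^+$ are $O((\ell^+)^2) = O(\delta\ell + b + \kappa^2)$. In the remaining term, one factor is a shift of $H^+$ and the other $k-2 \geq 1$ factors are shifts of $V$. We substitute the pieces of $H^+$ one at a time.

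The pieces $\zeta$ and $E \diag(\beta)$ are equivariant. By Proposition \ref{prop:cross}(a), they contribute $O(L(\zeta) + L(E))$. For a piece $U' \diag(y)$, the sum over $i$ is a Khatri--Rao product of norm $O(1)$, applied to a vector of norm at most $|y|_\infty$. So it contributes $O((\delta+b)\ell)$. For a piece $P_1 V M \diag(\beta)$, each tensor factor depends only on the rows of $V$ of its new color. The factors are therefore independent. One of them is a shift of $V$, whose columns are independent and centered. Hence the summands for different $i$ are orthogonal in $L^2$, and their sum is bounded by \eqref{eq:Mcol}. All contributions are $O(\delta\ell + b + \kappa\ell)$.
\end{proof}

We can now solve the recovery problem from any starting point $VZ$, where $Z$ is bounded, has columns close to those of the identity, and does not depend on $V$.

\begin{theorem} \label{thm:converge}
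Let $\delta$ be sufficiently small in terms of $k$ and $L_0$. Let $Z$ be a fixed $m \times m$ matrix such that $Ze_m = e_m$, $\|Z\| \leq L_0$, and all columns of $Z-I$ have norm at most $L_0 \delta$. There is an integer $t_* = O(\log n)$, independent of $Z$, such that with high probability the iterates of \eqref{eq:iter} from $U_0 = VZ$ satisfy $\|U_t - V\|_F \leq 2^{t_*-t}$ for all $t \geq t_*$.
\end{theorem}

\begin{proof}
Let $b(t), \ell(t), \kappa(t)$ be the three quantities for $U_t$, with exponent $p_0/K^t$. We have $b(0) \lesssim \delta$ and $\ell(0) \lesssim 1$. The factors in the definition of $\kappa(0)$ are independent matrices $P_s V M_s$, where $\|M_s\| \lesssim 1$ and one $M_s$ has columns of norm $O(\delta)$. By Schur's inequality,
$$ \kappa(0)^2 \,\leq\, \sup\, \bigl\| (M_2\T M_2) \circ \cdots \circ (M_k\T M_k) \bigr\| \,\lesssim\, \delta^2. $$
Proposition \ref{prop:step}, applied with a larger constant in place of $L_0$, shows that $b(1)$, $\ell(1)$ and $\kappa(1)$ are at most $A\delta$, for a constant $A$.

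Put $\theta = \delta^{1/3}$, and assume $A\theta \leq 1$. Suppose that, for some $s \leq A\theta$,
\begin{equation} \label{eq:ansatz}
b(t) \leq \theta^2 s, \qquad \kappa(t) \leq \theta s, \qquad \ell(t) \leq s.
\end{equation}
This holds for $t=1$ with $s = A\theta$. As long as $p_0/K^t \geq n^{1/20}$, Proposition \ref{prop:step} gives
$$ b(t+1) \lesssim \theta^3 s, \qquad \kappa(t+1) \lesssim \theta^2 s, \qquad \ell(t+1) \lesssim \theta s. $$
So \eqref{eq:ansatz} holds for $t+1$ with $B\theta s$ in place of $s$, for a constant $B \geq A$. We choose $\delta$ so small that $B\theta \leq K^{-50k}$. The induction then runs up to $t_* = \lfloor \log n/(20 \log K) \rfloor$, where the exponent is still at least $n^{1/20}$. It yields $b(t_*) \leq K^{-50k t_*} \lesssim n^{-5k/2}$. With high probability, all columns of $U_{t_*} - V$ therefore have norm at most $n^{-2k}$. From then on, Lemma \ref{lem:linear} halves the error at each step.
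\end{proof}

The estimate from Proposition \ref{prop:track} is not of the form $VZ$ with $Z$ independent of $V$. To obtain such a starting point, we track the path in one half of the coordinates and use the result in the other half.

\begin{proof}[Proof of Theorem \ref{thm:main}]
We compute $T(V)$ and $v_m$ from the signature. If $k$ is even we may obtain $-v_m$ instead. In that case the algorithm runs exactly as it would on $-V$ with the correct endpoint. Since $-V$ has the same law as $V$, we may assume that $v_m$ is correct, at the cost of doubling the failure probability.

Split the rows of $V$ into two groups of sizes $\lfloor d/2 \rfloor$ and $\lceil d/2 \rceil$. After rescaling, they form independent standard matrices $V'$ and $V''$. With $c_k = 3^{1-k} \delta^2$, our assumption on $m$ holds for both. We explain how to recover $V''$. The same procedure with the roles exchanged recovers $V'$.

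Let $\gamma' = V'\psi$, and let $Q$ be the matrix whose $m$ columns are the vectorized tensors
$$ q_i \,=\, \Pi \int_0^1 \psi_i \cdot (\gamma')^{\otimes (k-2)} \otimes \dd\gamma'. $$
Consider the entries of $T(V)$ whose first index lies in the second group and whose other indices are distinct and lie in the first group. Up to a known factor, they form the matrix $V'' Q\T$. So this product is known, although $Q$ is not.

Let $W^*$ be the matrix with columns $w_j^* = \Pi \lambda_j(V')$, for $j<m$. We use the analogue of \eqref{eq:color} for $k-1$ modes. It writes $Q$ and $W^*$ as averages of sums of $O(1)$ Khatri--Rao products of colored shifts of $V'$, with bounded weights on the columns. By Proposition \ref{prop:cross}(a), both have norm $O(1)$ with high probability. The entries of $Q\T W^*$ are $\langle q_i, \lambda_j(V') \rangle$. Those with $|i-j| \geq 10$ have expectation zero, and they form a matrix of norm $O(\delta)$ by Proposition \ref{prop:cross}(b). Those with $|i-j| \leq 9$ are within $O(\eta)$ of the entries of the identity matrix. This follows from \eqref{eq:dual}, after we omit $\Pi$ and orthonormalize as in Lemma \ref{lem:zeta}.

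Let $\hat V$ be the estimate of $V'$ from Proposition \ref{prop:track}, and put $\hat w_j = \Pi \lambda_j(\hat V)$. We have shown that there is a constant $C_2 \geq 1$ such that, with high probability, for all $j<m$,
$$ \|Q\|,\ \|W^*\| \leq C_2, \qquad |Q\T w_j^* - e_j| \leq C_2\delta, \qquad |\hat w_j - w_j^*| \leq C_2 \delta. $$
The algorithm now finds a matrix $W$ in the convex set defined by
$$ \|W\| \leq 2C_2 \qquad {\rm and} \qquad |w_j - \hat w_j| \leq 2C_2\delta \quad \hbox{for all } j<m. $$
This set contains the Frobenius ball of radius $\delta$ around $W^*$, and it lies in the ball of radius $2C_2\sqrt{m}$ around $0$. Symmetric Gaussian elimination on $4C_2^2 I - W\T W$ either verifies the first constraint or produces a separating hyperplane. The other constraints are separated directly. Hence the ellipsoid method \cite{GLS} finds $W$ in $d^{O(k)}$ operations.

Let $Z$ be the matrix $Q\T W$ with the extra last column $e_m$. Then $\|Z\| \leq 2C_2^2+1$, and the columns of $Z-I$ have norm at most $(3C_2^2 + C_2)\delta$. We take $L_0 = 4C_2^2$, which depends only on $k$, and we fix $\delta$ accordingly. The matrix $Z$ is a function of $V'$ alone. We can compute $V''Z$ from $V''Q\T$, $W$ and $v_m$. Conditionally on $V'$, Theorem \ref{thm:converge} applies to $V''$. After $O(\log d + \log(1/\varepsilon))$ steps of \eqref{eq:iter}, the error is below $\varepsilon/2$ in the original scale.

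We used boundedly many events of high probability, in dimension at least $d/3$, and none of them depends on $\varepsilon$. For large $d$, their total failure probability is at most $\exp(-d^{1/30})$.
\end{proof}

\section{Numerical Identifiability}
\label{sec:num}

It was observed in \cite[Sections 7 and 8]{PSS} that an identifiable path can still be very sensitive to errors in its signature. In the range of Theorem \ref{thm:main}, our paths are locally well conditioned.

\begin{corollary}
Let $d$ be large, let $4 \leq m \leq c_k d^{k-1}$, and let $V \in \RR^{d \times m}$ have independent $N(0,1/d)$ entries. With high probability,
$$ \|H\|_F \,\lesssim\, \bigl| \DD \sigma^{(k)}(V)[H] \bigr| \qquad \hbox{for all } H \in \RR^{d \times m}. $$
Thus the local absolute condition number of path recovery is bounded in terms of $k$ alone.
\end{corollary}

\begin{proof}
Take $n=d$, and let $r$ be the norm on the right hand side. Symmetrizing shows that $\DD T(V)[H]$ and the derivative of $v_m^{\otimes k}$ in the direction $h_m$ have norm $O(r)$. Since $|v_m|$ is close to $1$, we get $|h_m| \lesssim r$. Let $H'$ be $H$ with its last column set to zero. Only one edge in \eqref{eq:T} involves $v_m$, so $R = \DD T(V)[H']$ satisfies $|R| \lesssim r$.

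By Lemma \ref{lem:linear}, the matrix with columns $\Lambda_j(V)[\Pi R]$ is within $\frac12 \|H'\|_F$ of $H'$. By \eqref{eq:color}, the contractions that make up this matrix are averages of products of the first flattening of $R$ with Khatri--Rao products of colored shifts of $V$. Proposition \ref{prop:cross}(a) therefore bounds its Frobenius norm by $O(|R|)$, uniformly in $R$. Hence $\|H'\|_F \lesssim r$.
\end{proof}

Our constant $c_k$ is small, and we did not try to optimize it. The parameter count would allow any constant below $1/k$. We do not know whether polynomial time recovery reaches that value. It would also be interesting to prove Theorem \ref{thm:main} for paths with independent steps. Their vertices are far from orthogonal, so the arguments given here do not apply directly.

\end{document}
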